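# Penalty-first: a Short Proof of the Hindsight Optimality of Dual-based Bidding with Tie-breaking in Second-price Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser with a budget and $k$ cost-per-action constraints can bid in second-price auctions through a formula with $k+1$ parameters. We give a short proof that, whenever the hindsight allocation problem is feasible, this formula attains its optimum if ties are suitably resolved. At most $k+1$ ties need randomization, and the constraints then hold in expectation. This is the main theorem of *Advertiser-first* [1], with its treatment of ties made explicit and one sign in its dual corrected. The earlier proofs we know invoke strong duality for linear programs. Ours maximizes a penalized objective over a cube and observes that a finite union of closed sets is closed. It quotes no duality, separation or Farkas-type theorem.

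**CCS CONCEPTS:** • **Information systems** → Computational advertising; • **Mathematics of computing** → Linear programming.

**KEYWORDS:** Bid optimization, second-price auction, quadratic penalty, tie-breaking

## 1 INTRODUCTION

Automated bidders turn a few campaign constraints into one bid for each impression. A standard design bids a linear combination of the impression's predicted values, with coefficients obtained from a dual problem [1–4].

### 1.1 Overview

The main theorem of [1], Theorem 4.3, states that this rule is optimal in hindsight. The discussion after it adds that the rule departs from an optimal allocation in at most $k+1$ auctions. A complete proof must settle three points.

- **(C1) Existence.** Optimal parameters must exist, including when no allocation satisfies the constraints strictly.
- **(C2) Optimality.** The bids they generate must be compatible with a feasible, optimal allocation.
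- **(C3) Ties.** Auctions in which the bid equals the winning price must be resolved.

The derivations in [2–4] are brief because they leave (C1) and (C2) to the duality theorem of linear programming. That theorem contains the difficulty.

### 1.2 Preview of Our Work and Contributions

We allow constraint violations and charge a quadratic fine for them. An allocation that is best under the fine is automatically produced by a bidding rule, whose parameters are the marginal fines. As the fine grows, the violations vanish. We never need to bound the parameters, because they produce only finitely many patterns of wins, losses and ties.

- (a) **One argument settles (C1) and (C2).** Lemma 3.1 uses only compactness of the cube and the sign of a derivative at a maximum.
- (b) **The full theorem follows.** Theorem 3.3 holds for every feasible instance and every dual optimum. The hypothesis of [1] that there are many more than $k$ auctions is not needed.
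- (c) **The role of ties is made precise.** The bound $k+1$ always holds for a suitable resolution of ties. It holds for every resolution when prices are generic and the bid's denominator is positive. If all ties are won, it can fail on other instances (Appendix A).

Section 2 sets up the problem, and Section 3 contains the whole proof. Section 4 compares it with earlier work, and Section 5 concludes.

## 2 PROBLEM FORMULATION

### 2.1 Notations

We number the remaining logged auctions $t=1,\dots,n$, so $n=\hat T-m+1$ in the notation of [1]. We write $x^+=\max(x,0)$, coordinatewise for vectors.

**Table 1: Notations**

| Notation | Meaning |
|---|---|
| $v_t\ge0$ | Value of impression $t$ |
| $v_{a,j,t}\ge0$ | Its amount of action $j$, for $j=1,\dots,k$ |
| $p_t>0,\ w_t\ge0$ | Its click-through rate and winning price |
| $c_t=p_tw_t$ | Its expected cost under click-based billing |
| $B_m,\ R_m$ | Budget already spent and budget remaining |
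| $C_j,\ C_{j,m}$ | Cost-per-action (CPA) limit and amount of action $j$ already received |
| $q\in Q=[0,1]^n$ | Allocation, with $q_t$ the probability of winning auction $t$ |

### 2.2 Problem of Interest

In a second-price auction, the winner's payment does not depend on its own bid. So any strategy, even a randomized one that knows the whole log, has expected value and cost determined by its allocation $q$. Define

$$
\begin{aligned}
g_0(q)&=\sum_t c_tq_t-R_m,\\
g_j(q)&=B_m+\sum_t c_tq_t-C_j\Big(C_{j,m}+\sum_t v_{a,j,t}q_t\Big),\qquad j=1,\dots,k.
\end{aligned}
$$

The hindsight problem [1, Eq. (5)], with the CPA denominators cleared as in its dual, is

$$
\max_{q\in Q}\ V(q)=\sum_t v_tq_t\qquad\text{s.t.}\quad g(q)\le0. \tag{1}
$$

Write $g(q)=\sum_tq_ta_t-r$, where $a_t,r\in\mathbb R^{k+1}$ are

$$
a_t=\big(c_t,\ (c_t-C_jv_{a,j,t})_{j=1}^k\big),\qquad r=\big(R_m,\ (C_jC_{j,m}-B_m)_{j=1}^k\big).
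$$

For $\lambda=(\alpha,\beta_1,\dots,\beta_k)\ge0$, the **surplus** of impression $t$ is $s_t(\lambda)=v_t-\lambda\cdot a_t$. The dual problem is

$$
\min_{\lambda\ge0}\ D(\lambda)=\lambda\cdot r+\sum_t s_t(\lambda)^+. \tag{2}
$$

This is [1, Eq. (6)] with each variable $\gamma_t$ set to its best value $s_t(\lambda)^+$. The term $\beta_j(C_jC_{j,m}-B_m)$ is printed there with the opposite sign, and Appendix A shows that the correction is needed.

With $\sigma=\alpha+\sum_j\beta_j$, the **bidding rule** [1, Eq. (8)] is

$$
\pi_t(\lambda)=\frac{v_t+\sum_j\beta_jC_jv_{a,j,t}}{\sigma\,p_t}. \tag{3}
$$

For $\sigma>0$, expanding the surplus gives $s_t=\sigma p_t(\pi_t-w_t)$. For $\sigma=0$, the formula is undefined and $s_t=v_t$. In that case we set $\pi_t=+\infty$ if $v_t>0$, and $\pi_t=w_t$ otherwise. Thus **$\pi_t-w_t$ always has the sign of $s_t$**.

A **tie** is an auction with $\pi_t=w_t$. Ties go to the advertiser in [1], so the advertiser resolves a tie by entering the auction or abstaining. We say that $q\in Q$ **follows** $\lambda$ if

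$$
q_t=1\ \text{ whenever } s_t(\lambda)>0,\qquad q_t=0\ \text{ whenever } s_t(\lambda)<0 .
$$

These are exactly the allocations obtained by bidding (3) and entering each tie with some probability.

Finally, prices are **generic** if there is no set $S$ of $k+2$ auctions on which $(w_t)_{t\in S}$ is a linear combination of the $k+1$ vectors $(v_t/p_t)_{t\in S}$ and $(v_{a,j,t}/p_t)_{t\in S}$. This excludes only finitely many proper subspaces of price vectors. It therefore holds almost surely if the prices have a joint density given the values and click-through rates.

## 3 SOLUTION ANALYTICS

For all $q\in Q$ and $\lambda\ge0$, comparing term by term gives

$$
V(q)-\lambda\cdot g(q)=\lambda\cdot r+\sum_t s_t(\lambda)q_t\le D(\lambda), \tag{4}
$$

**with equality exactly when $q$ follows $\lambda$.** The first lemma is the core of the proof.

**Lemma 3.1.** *If (1) is feasible, there are a feasible $q^*$ and a vector $y\ge0$ with $V(q^*)=D(y)$.*

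*Proof.* For $y\ge0$, let

$$
K(y)=\{q\in Q:\ q\text{ follows }y,\ \text{ and } g_i(q)\ge0\text{ whenever }y_i>0\}.
$$

This set is closed and depends only on the signs of the numbers $s_t(y)$ and $y_i$. Hence $K=\bigcup_{y\ge0}K(y)$ is a finite union of closed sets, and is closed.

For $N=1,2,\dots$, let $q^N$ maximize

$$
F_N(q)=V(q)-\tfrac N2\,\|g(q)^+\|_2^2
$$

over the cube $Q$, and put $y^N=N\,g(q^N)^+$. Since $\frac12(x^+)^2$ has derivative $x^+$,

$$
\frac{\partial F_N}{\partial q_t}(q^N)=v_t-y^N\cdot a_t=s_t(y^N).
$$

At a maximum over the cube, a positive partial derivative forces $q^N_t=1$ and a negative one forces $q^N_t=0$. Also, $y^N_i>0$ implies $g_i(q^N)>0$. So $q^N\in K(y^N)\subseteq K$.

At any feasible point $F_N\ge0$. Hence $F_N(q^N)\ge0$, which gives $\|g(q^N)^+\|_2^2\le\frac2N\sum_tv_t$. A limit point $q^*$ of $(q^N)$ is therefore feasible. It lies in the closed set $K$, say $q^*\in K(y)$. Then $y\cdot g(q^*)=0$ and $q^*$ follows $y$, so (4) gives $V(q^*)=D(y)$. ∎

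The second lemma is the usual count of fractional coordinates. It is needed only for the bound $k+1$.

**Lemma 3.2.** *If (1) is feasible, it has an optimal solution with at most $k+1$ coordinates in $(0,1)$.*

*Proof.* Optimal solutions exist by compactness. Take one, $q$, with the fewest fractional coordinates, and suppose it has more than $k+1$. The corresponding vectors $a_t\in\mathbb R^{k+1}$ are dependent, so $\sum_th_ta_t=0$ for some $h\ne0$ supported on those coordinates. Choose the sign of $h$ so that $\sum_tv_th_t\ge0$. Move from $q$ in direction $h$ until a fractional coordinate first reaches $0$ or $1$. This leaves $g$ unchanged and does not decrease $V$, contradicting the choice of $q$. ∎

**Theorem 3.3.** *Suppose (1) is feasible. Then (2) has a minimizer. For every minimizer $\lambda^*$, the bids $\pi_t=\pi_t(\lambda^*)$ have the following properties.*

- *(a) Every optimal solution of (1) has $q_t=1$ if $\pi_t>w_t$, and $q_t=0$ if $\pi_t<w_t$.*
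- *(b) Ties can be resolved, at most $k+1$ of them at random, so that the bids produce an optimal solution of (1). Every realized outcome then differs from that solution in at most $k+1$ auctions.*
- *(c) If prices are generic and $\alpha^*+\sum_j\beta_j^*>0$, there are at most $k+1$ ties. However they are resolved, the outcome differs from each optimal solution in at most $k+1$ auctions.*

*Proof.* For feasible $q$ and $\lambda\ge0$, (4) gives

$$
V(q)\le V(q)-\lambda\cdot g(q)\le D(\lambda). \tag{5}
$$

By Lemma 3.1, the two ends agree at $(q^*,y)$. So $y$ minimizes $D$, and (1) and (2) have the same optimal value.

(a) For any optimal $q$ and any minimizer $\lambda^*$, the two ends of (5) agree. Then (4) is an equality, so $q$ follows $\lambda^*$.

(b) Take $q$ from Lemma 3.2 and enter each tied auction $t$ with probability $q_t$. By (a), the resulting allocation is $q$. Only its fractional coordinates involve randomness.

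(c) By (3), the bid vector is a linear combination of $(v_t/p_t)_t$ and the $k$ vectors $(v_{a,j,t}/p_t)_t$. It therefore cannot agree with generic prices in $k+2$ auctions. Now apply (a). ∎

Part (b) is Theorem 4.3 of [1]: no strategy that meets the constraints in expectation has a higher expected value. Part (c) gives the bound $k+1$ under that paper's convention that all ties are won. Its Lemmas 4.1 and 4.2 are recovered as Lemma 3.2 and part (a).

## 4 RELATED WORKS

**Bidding-formula works:** The formula and its optimality are not new. Yang et al. [2, Theorem 2.1] derive it for a budget and a cost-per-click constraint, using duality and complementary slackness. Aggarwal, Badanidiyuru and Mehta [3] treat general affine constraints in truthful auctions; see also [4, Theorem 3.1]. The proofs of [1] are in a supplement that we have not seen, and its text attributes them to duality theory. The inequality (4) is the classical Lagrangian bound, as used by Everett [5]. Lemma 3.2 is the standard argument for basic solutions [6].

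**Duality-based works:** A proof allowed to quote strong duality can skip Lemma 3.1, but it then quotes the hard step. We therefore compare proofs with their dependencies included. The shortest complete route we know combines [2] with Kager's proof of Farkas' lemma [7]. Before complementary slackness can be applied, that route must:

1. choose representations of minimal support in a finitely generated cone;
2. use them to prove that the cone is closed;
3. project onto the cone to obtain Farkas' lemma;
4. derive strong duality from Farkas' lemma.

Lemma 3.1 replaces all four steps with a maximization over a cube and one limit, stated directly in terms of bids. Forsgren and Wright [8] avoid Farkas' lemma in another way, using vertices and a perturbation that removes degeneracy.

**Penalty-based works:** These are closest to our method. Obtaining multipliers from a quadratic penalty is an established idea, used by McShane [9] to prove the multiplier rule. Such proofs normally pass to a limit in the multipliers. Haeser and dos Santos [10] bound them under a regularity assumption. Bertsekas and Ozdaglar [11] normalize them, keep track of the signs of the violations, and exclude a degenerate limit through pseudonormality.

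Korman, McCann and Seis [12] prove linear programming duality by a quadratic penalty, and their first-order step is the one we use. Their argument identifies the dual value as a limit and does not produce a dual optimum. Bertsekas [13] and Mangasarian [14] show that a finite penalty can already give exact multipliers for a linear program, so that phenomenon is also known.

Our contribution is the use of the closed set $K$. Finiteness of sign patterns is a familiar device for polyhedra. Here it lets us take the limit in the allocations alone and obtain a dual optimum without bounding or normalizing anything. We have not found this proof elsewhere.

## 5 CONCLUSION

For every feasible hindsight problem, dual-based bidding with suitable tie-breaking is optimal. The proof rests on two facts: penalized optima lie in $K$, and $K$ is closed. It concerns a fixed, finite log. The sampling result and the tracking controller of [1] are separate matters that we do not address.

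## A WHY THE TWO CLARIFICATIONS ARE NEEDED

### A.1 Ties

Let $k=0$, $p_t=w_t=1$ and $R_m=2M$, for a positive integer $M$. The first $2M$ impressions have value $1$, and the last $M$ have value $2$. Then

$$
D(\alpha)=2M\alpha+2M(1-\alpha)^++M(2-\alpha)^+
$$

has the unique minimizer $\alpha^*=1$, with value $3M$. The first $2M$ auctions are all tied.

Winning every tie spends $3M$, which exceeds the budget. If bidding stops when the budget runs out, the value is only $2M$. Every optimal solution has $\sum_{t\le2M}q_t=M$, so it differs from winning all ties in at least $M$ auctions. Thus the bound $k+1$ fails under this convention for arbitrarily long logs, and some provision for ties is necessary.

### A.2 The sign in the dual

Let $n=k=1$ and $B_m=0$, and set $v_1,v_{a,1,1},p_1,w_1,C_1,C_{1,m},R_m$ all equal to $1$. Problem (1) is feasible. As printed, [1, Eq. (6)] minimizes $\alpha+\gamma_1-\beta_1$ over nonnegative variables subject to $\alpha+\gamma_1\ge1$, which is unbounded below. The printed and corrected forms coincide at the start of a campaign, when $B_m=C_{j,m}=0$.
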